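# Countably Many Junction Points without Constraint Independence: Strongly Convex Problems and Legendre Extremals with Analytic Data

Claude

*Autonomous unpublished manuscript*

For a strongly convex control problem with linear dynamics, analytic data and a Slater point, we prove that the optimal control is analytic outside a closed countable set. The derived set of order $2n+1$ of this set is finite, where $n$ is the dimension of the state. The constraints may be dependent and need not have an order. The same holds for normal extremals of nonconvex analytic problems when the Hamiltonian grows quadratically at its minimum, the state multipliers are finite measures, and the other multipliers are bounded. For convex problems such as Fuller's, whose cost is strongly convex in an output that determines the state, the conclusion holds for the state of such an extremal.

## Introduction

Hager [7] studies dual finite element approximations to convex control problems. A Slater condition gives duality [10] and a bounded optimal control, and independence of the binding constraints gives Lipschitz continuity [8]. For higher accuracy, grid points are moved to the contact points, on the grounds that the solution is generally smooth elsewhere. The same picture underlies shooting and multiple-arc methods [3, 9, 15]. Yet the optimality conditions do not obviously prevent the contact points from forming a Cantor set, even when the data are polynomials.

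Finiteness is known in special cases, such as linear-quadratic problems with linear control constraints (Brunovský [5]) and geodesics around one analytic obstacle (Albrecht and Berg [1]). It fails for a third order state constraint (Robbins [12]) and for Fuller's problem [16]. Karamzin, Zhukova, Chertovskih and Aguiar [11] obtain a countable set for a time-optimal problem with one active state constraint. Without state constraints, Sussmann [14] finds optimal controls that are analytic on an open dense set, and Boarotto and Sigalotti [2] bound the depth of accumulation for generic single-input systems. For several state constraints, the regularity theory of Bonnans and Hermant [3] requires each constraint to have an order and the binding ones to be independent.

Here we prove countability, with bounded depth of accumulation, without any order or independence condition. Infinitely many returns to a generic point of a manifold in phase space force that manifold to be filled with analytic extremals. Two nearby returns then force the trajectory to coincide with one of them.

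Descent on the dimension of a subanalytic set goes back to [14], and the count by derived sets appears in [2]. We also use the monotonicity of convex Hamiltonian systems (Rockafellar [13]) and the idea of facial reduction (Borwein and Wolkowicz [4]). The paper is arranged as follows:

Section 1 — Defines extremals and junction points, and states the results.

Section 2 — Compares two extremals.

Section 3 — Shows that accumulating returns produce an admissible tangent direction.

Section 4 — Shows that two nearby returns enclose an analytic arc.

Section 5 — Proves the main theorem and discusses its limits.

## 1. Extremals and Regularity

Consider the following problem, with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$:

$$\text{(P)}\qquad \text{minimize }\int_0^1 f(x,u,t)\,dt$$

$$\text{subject to }\ \dot x=F(x,u,t),\quad u\in U,\quad K_c(x,u,t)\le0,\quad K_s(x,t)\le0 .$$

Endpoint conditions are arbitrary and play no part. The components of $K_s$ are written $K_1,\dots,K_{m_s}$. Our standing assumption is:

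(1.1) $f,F,K_c,K_s$ are real analytic near every point with $0\le t\le1$, and $U$ is compact and subanalytic.

For example, $U$ may be a large ball. Set

$$h(x,u,p,\lambda,t)=f(x,u,t)-p^TF(x,u,t)+\lambda^TK_c(x,u,t).$$

An *extremal* on an open subinterval of $(0,1)$ consists of a Lipschitz state $x$, a measurable control $u$ with values in $U$, a costate $p$ of bounded variation, a function $\lambda\in L^\infty$, and finite measures $\nu_i\ge0$. They satisfy the following conditions, those involving $u$ or $\lambda$ pointwise being required almost everywhere:

$$\dot x=F,\qquad dp=\nabla_xh\,dt+\sum_i\nabla_xK_i\,d\nu_i, \tag{1.2}$$

$$K_c\le0\le\lambda,\quad \lambda^TK_c=0,\quad K_s\le0,\quad \nu_i\{t:K_i(x(t),t)<0\}=0, \tag{1.3}$$

$$h(x,v,p,\lambda,t)\ge h(x,u,p,\lambda,t)\quad\text{for all }v\in U. \tag{1.4}$$

An extremal is *analytic* if $x,u,p,\lambda$ are analytic and $d\nu=\rho\,dt$ with $\rho$ analytic. We treat two cases.

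**Case 1.** There is $\alpha>0$ such that, almost everywhere along the extremal,

$$h(x,v,p,\lambda,t)\ge h(x,u,p,\lambda,t)+\alpha|v-u|^2\quad\text{for all }v\in U. \tag{1.5}$$

**Case 2.** $F=A(t)x+B(t)u$, the set $U$ is convex, and the components of $K_c$ and $K_s$ are convex in $(x,u)$. Moreover, there is a matrix $H$ such that $f-|Hx|^2$ is convex in $(x,u)$ and, on every interval,

$$\dot\xi=A\xi+Bv,\quad v\in L^\infty,\quad H\xi\equiv0\quad\Longrightarrow\quad\xi\equiv0. \tag{1.6}$$

Fix an extremal on $(0,1)$. A time $t\in(0,1)$ is *regular* if, on a neighborhood of $t$, the function $x$ is the state of an analytic extremal along which the set of binding constraints is constant. In Case 1 we also require the two controls to agree almost everywhere. All other points of $[0,1]$ are *junction points*, and they form a closed set $Z$.

For a closed set $Y$, put $Y^{(0)}=Y$ and let $Y^{(k+1)}$ be the set of accumulation points of $Y^{(k)}$.

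THEOREM 1.1. *Suppose that* (1.1) *holds and that an extremal on $(0,1)$ falls under Case 1 or Case 2. Then $Z^{(2n+1)}$ is finite, and hence $Z$ is countable. The state is analytic on $[0,1]\setminus Z$. In Case 1 so is the control, after a change on a null set.*

For the problem of [7], the existence of multipliers need not be assumed.

COROLLARY 1.2. *Consider the problem*

$$\text{(C)}\qquad\text{minimize }\int_0^1f(x,u,t)\,dt\ \text{ over }u\in L^2$$

$$\text{subject to }\ \dot x=A(t)x+B(t)u,\quad x(0)=x_0,\quad K_c(u,t)\le0,\quad K_s(x,t)\le0.$$

*Assume that the data are analytic, the constraints are convex, and the Hessian of $f$ in $(x,u)$ is at least $\alpha I$ for some $\alpha>0$. Assume also that some continuous control and its trajectory satisfy all the inequalities strictly on $[0,1]$. Then there is a closed set $Z$, with $Z^{(2n+1)}$ finite, such that near each time outside $Z$ the optimal state and control are analytic and the binding constraints do not change. In particular, the contact set of each constraint has countable boundary.*

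The corollary is deduced from the theorem in Appendix 2.

REMARK 1.3. Condition (1.5) follows from (1.4) when $U$ is convex, $F$ is affine in $u$, $K_c$ is convex in $u$, and $f$ is uniformly strongly convex in $u$. No convexity in $x$ is needed. Theorem 1.1 also applies when $u$ is continuous, $\nabla_uh=0$, and the strengthened Legendre condition $\nabla_u^2h\ge\alpha I$ holds: divide $[0,1]$ into short intervals and take a small ball for $U$ on each. Case 2 contains Fuller's problem, where $f=x_1^2$, $\dot x_1=x_2$, $\dot x_2=u$ and $|u|\le1$, together with any convex analytic state constraints.

## 2. Comparison of Extremals

Choose $R$ so that $|x|,|p|,|\lambda|\le R$ along the given extremal. The letter $c$ denotes constants that may change from line to line.

Let $z=(t,x,p)$, where $0\le t\le1$, $|x|,|p|\le R$ and $K_s(x,t)\le0$. Define $\Gamma(z)$ to be the set of pairs $(u,\lambda)$ satisfying

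$$u\in U,\qquad|\lambda|\le R,\qquad K_c\le0\le\lambda,\qquad\lambda^TK_c=0,$$

together with (1.5) in Case 1, or (1.4) in Case 2. The graph of $\Gamma$ is compact and subanalytic, and so is

$$W=\{z:\Gamma(z)\ne\emptyset\}\subset\mathbb R^{2n+1}.$$

An extremal is *admissible* if $(u(t),\lambda(t))\in\Gamma(z(t))$ almost everywhere, where $z(t)=(t,x(t),p(t))$. The given extremal is admissible. Put

$$e(z,u,\lambda)=(1,F,\nabla_xh),\qquad e_i(z)=(0,0,\nabla_xK_i),$$

$$E(z)=\{e(z,u,\lambda):(u,\lambda)\in\Gamma(z)\}.$$

Equation (1.2) then reads $dz=e\,dt+\sum e_i\,d\nu_i$.

LEMMA 2.1. *The graph of $E$ is compact, and each set $E(z)$ is convex.*

Proof. Compactness is inherited from $\Gamma$.

In Case 1, let $(u_1,\lambda_1)$ and $(u_2,\lambda_2)$ lie in $\Gamma(z)$, and put $h_0=f-p^TF$. Complementarity and (1.5) give

$$h_0(u_2)\ge h(u_2,\lambda_1)\ge h_0(u_1)+\alpha|u_2-u_1|^2 .$$

The same holds with the indices exchanged, so $u_1=u_2$. With $u$ fixed, the admissible $\lambda$ form a convex set, and $e$ is affine in $\lambda$.

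In Case 2, $\Gamma(z)$ consists of the saddle points of $h$ on $U\times\{\lambda\ge0\}$ with $|\lambda|\le R$. It is therefore a product $U_0\times\Lambda_0$ of convex sets. For $\lambda\in\Lambda_0$, the differentiable convex function $h$ of $(x,u)$ is constant on $\{x\}\times U_0$, so its gradient is constant there. Thus on $\Gamma(z)$ the vector $F$ is an affine function of $u$ alone, and $\nabla_xh$ is an affine function of $\lambda$ alone. ■

Given two admissible extremals, let $\delta$ denote the second minus the first. For a number $r\ge0$, define

$$\Phi=\delta p^T\delta x+r|\delta x|^2 .$$

Let $\mu$ be the sum of Lebesgue measure and all the state multipliers of both extremals.

LEMMA 2.2. *In Case 1, for each $r\ge0$ there is $c$ such that*

$$d\Phi\ge\tfrac\alpha2|\delta u|^2dt-c|\delta x|^2d\mu. \tag{2.1}$$

*If $J$ is an interval with left endpoint $a$ and $\mu(J)$ is sufficiently small, then*

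$$\int_Jd\Phi\ge\tfrac\alpha4\int_J|\delta u|^2dt-c\,\mu(J)\,|\delta x(a)|^2. \tag{2.2}$$

*The constants do not depend on the two extremals. In Case 2, with $r=0$,*

$$d\Phi\ge2|H\delta x|^2dt. \tag{2.3}$$

Proof. Label the extremals 1 and 2. Put $h_j=h(\cdot,\cdot,p_j,\lambda_j,t)$ and $w_j=\nabla_xh_j(x_j,u_j)$. Let

$$b_1=h_1(x_2,u_2)-h_1(x_1,u_1)-w_1^T(x_2-x_1),$$

and define $b_2$ by exchanging the indices. By (1.3),

$$\begin{aligned}b_1+b_2&=\delta p^T\delta F+\delta w^T\delta x+\lambda_1^TK_c(x_2,u_2,t)+\lambda_2^TK_c(x_1,u_1,t)\\&\le\delta p^T\delta F+\delta w^T\delta x .\end{aligned}$$

Since $\delta x$ is Lipschitz, the product rule and (1.2) give

$$d(\delta p^T\delta x)\ge(b_1+b_2)\,dt+\sum_i\nabla_xK_i(x_2,t)^T\delta x\,d\nu_{2,i}-\sum_i\nabla_xK_i(x_1,t)^T\delta x\,d\nu_{1,i}.$$

On the set carrying $\nu_{2,i}$ we have $K_i(x_2,t)=0\ge K_i(x_1,t)$. Taylor's formula then gives $\nabla_xK_i(x_2,t)^T\delta x\ge-c|\delta x|^2$, with $c=0$ if $K_i$ is convex. The last sum is handled in the same way.

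In Case 2, convexity and (1.4) give $b_j\ge|H\delta x|^2$, which proves (2.3).

In Case 1, add and subtract $h_1(x_1,u_2)$ in $b_1$, and proceed symmetrically in $b_2$. By (1.5),

$$b_j\ge\alpha|\delta u|^2-c|\delta x|(|\delta x|+|\delta u|).$$

The derivative of $|\delta x|^2$ is also bounded in absolute value by $c|\delta x|(|\delta x|+|\delta u|)$. Young's inequality now yields (2.1). Finally, Gronwall's inequality gives

$$\sup_J|\delta x|^2\le c\Big(|\delta x(a)|^2+\int_J|\delta u|^2dt\Big),$$

and (2.2) follows. ■

## 3. Tangent Directions

Let $M\subset W$ be compact and subanalytic. At a point $z$ near which $M$ is an analytic submanifold, let $T_z$ be its tangent space, and introduce:

- the subspace $T_z^0$ of vectors $(0,\xi,\eta)\in T_z$, and the quadratic form $q_z=\xi^T\eta$ on it;
- the subspace $N_z$ of vectors $(0,0,\eta)\in T_z$ such that $\eta^T\xi=0$ for all $(0,\xi,\eta')\in T^0_z$;
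- for each index set $I\subset\{1,\dots,m_s\}$, the span $S_I(z)$ of the vectors $e_i(z)$, $i\in I$.

We call $z$ *viable* if there exist $(u,\lambda)\in\Gamma(z)$ and $\rho\ge0$ with

$$\rho^TK_s(x,t)=0,\qquad e(z,u,\lambda)+\sum_i\rho_ie_i(z)\in T_z. \tag{3.1}$$

We call $z_0\in M$ *generic* if the following hold on some neighborhood of $z_0$ in $M$:

(G1) $M$ is an analytic submanifold, and the set of binding components of $K_s$ is constant.

(G2) The rank of $q_z$, the dimension of $N_z$, and the dimensions of all the spaces $T_z+S_I(z)$ are constant.

(G3) If $z_0$ is viable, then so is every point of the neighborhood. In that event $(u,\lambda,\rho)$ in (3.1) can be chosen analytic in $z$, with a constant set of binding components of $K_c$.

LEMMA 3.1. *If $\dim M\ge1$, there is a compact subanalytic set $M'\subset M$, with $\dim M'<\dim M$, such that every point of $M\setminus M'$ is generic.*

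This follows from standard facts; see Appendix 1.

The *phase points* of the given extremal over a time $t$ are $(t,x(t),p(t^-))$ and $(t,x(t),p(t^+))$. Only one of these is defined at each endpoint. All phase points lie in $W$, because $W$ is closed.

We say that the extremal *returns to $M$ at $z_0$* if there are phase points $z_j\in M$, over a strictly monotone sequence of times $t_j\to t_0$, such that $z_j\to z_0$. In that event $z_0$ is the phase point over $t_0$ on the side from which the $t_j$ approach.

Let $J_j$ be the interval between $t_0$ and $t_j$. We exclude $t_0$, and we include or exclude $t_j$ according to which one-sided limit $z_j$ is. With $\pm$ denoting the sign of $t_j-t_0$, we have

$$\pm(z_j-z_0)=\int_{J_j}e\,dt+\sum_i\int_{J_j}e_i\,d\nu_i, \tag{3.2}$$

$$\nu_i(J_j)\to0,\qquad\sup_{t\in J_j}|z(t)-z_0|\to0. \tag{3.3}$$

LEMMA 3.2. *If the extremal returns to $M$ at a generic point $z_0$, then $z_0$ is viable.*

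Proof. Write $T=T_{z_0}$ and $e_i=e_i(z_0)$, and let $I$ index the state constraints binding at $z_0$. Put $\tau_j=|t_j-t_0|$ and $m_{ij}=\nu_i(J_j)$. For large $j$, we have $m_{ij}=0$ when $i\notin I$.

By Lemma 2.1 and (3.3), the mean of $e$ over $J_j$ converges along a subsequence to some $e_0\in E(z_0)$. Since $x$ is Lipschitz, $e_i(z(t))=e_i+O(\tau_j)$ on $J_j$. Since also $m_{ij}\to0$, equation (3.2) becomes

$$\pm(z_j-z_0)=\tau_je_0+\sum_{i\in I}m_{ij}e_i+o(\tau_j). \tag{3.4}$$

The ratios $m_{ij}/\tau_j$ may be unbounded, so we first remove the directions responsible for this. Consider the convex cone

$$\Big\{\gamma\in\mathbb R^I:\ \gamma\ge0,\ \sum_{i\in I}\gamma_ie_i\in T\Big\}.$$

Let $I_1$ be the union of the supports of its elements. The cone contains a vector $\bar\gamma$ whose support is exactly $I_1$. Choose $I_2\subset I_1$ so that the $e_i$, $i\in I_2$, form a basis of $S=S_{I_1}(z_0)$.

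For $(t,x)$ near $(t_0,x(t_0))$, let $\Pi(t,x)$ be the orthogonal projection onto the complement of the span of the gradients $\nabla_xK_i(x,t)$, $i\in I_2$. The map

$$\pi(t,x,p)=(t,x,\Pi(t,x)p)$$

is analytic, and the kernel of $d\pi(z)$ is $S_{I_2}(z)$. By (G2), the restriction of $\pi$ to $M$ has constant rank near $z_0$. Hence $\pi$ maps a small neighborhood of $z_0$ in $M$ onto a submanifold whose tangent space at $\pi(z_0)$ is $d\pi(z_0)T$.

The map $\pi$ is linear in $p$, and the $(t,x)$ components of $z_j-z_0$ are $O(\tau_j)$. Its Taylor remainder is therefore $O(\tau_j|z_j-z_0|)=o(\tau_j)$. By (3.4),

$$\pm\big(\pi(z_j)-\pi(z_0)\big)=d\pi(z_0)\Big(\tau_je_0+\sum_{i\in I\setminus I_1}m_{ij}e_i\Big)+o(\tau_j).$$

Divide by $\tau_j+\sum_{i\in I\setminus I_1}m_{ij}$ and pass to a subsequence. The limit is tangent to the image manifold. We obtain nonnegative numbers $\beta$ and $\gamma_i$, $i\in I\setminus I_1$, with sum 1, such that

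$$\beta e_0+\sum_{i\in I\setminus I_1}\gamma_ie_i\in T+S .$$

Thus, for suitable real numbers $\gamma_i$, $i\in I_1$,

$$\beta e_0+\sum_{i\in I}\gamma_ie_i\in T .$$

After adding a large multiple of $\bar\gamma$, we may assume that every $\gamma_i$ is nonnegative. If $\beta=0$, then $\gamma$ belongs to the cone and has a positive entry outside $I_1$, contrary to the definition of $I_1$. Hence $\beta>0$, and (3.1) holds with $\rho_i=\gamma_i/\beta$ for $i\in I$ and $\rho_i=0$ otherwise. ■

## 4. Analytic Families

Near a generic viable point, $M$ is filled with analytic extremals. Some of them may differ only in their multipliers. The next lemma separates those directions from the rest.

LEMMA 4.1. *Let $z_0$ be generic and viable. Then $M$ has an analytic chart*

$$(t,\theta)\mapsto\big(t,X(t,y),P(t,\theta)\big),\qquad\theta=(y,\zeta),$$

*which takes $(t_0,0)$ to $z_0$ and has the following properties.*

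(i) *For each $\theta$, the functions $X$ and $P$ are the state and costate of an admissible analytic extremal with a constant set of binding constraints. The densities $\rho$ are bounded uniformly in $\theta$.*

(ii) *There are a number $r\ge0$, equal to 0 in Case 2, and a nonsingular symmetric matrix $Q_0$ such that the function*

$$\Psi(t,\theta',\theta)=\big(P(t,\theta')-P(t,\theta)\big)^T\big(X(t,y')-X(t,y)\big)+r\,|X(t,y')-X(t,y)|^2$$

*satisfies, as $(t,\theta',\theta)\to(t_0,0,0)$,*

$$\Psi(t,\theta',\theta)=(y'-y)^TQ_0(y'-y)+o(|y'-y|^2). \tag{4.1}$$

*Either of the variables $y$ and $\zeta$ may be absent.*

Proof. By (G3), the vector in (3.1) defines an analytic vector field on $M$ near $z_0$, with first component 1. Its flow gives a chart $(t,X(t,\theta),P(t,\theta))$, where $\theta$ parametrizes the slice $t=t_0$. Property (i) follows from (G1) and (G3). We shrink the chart as necessary, keeping its domain a product.

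Let $X_\theta$ and $P_\theta$ be the Jacobian matrices. Define

$$Q(t,\theta)=\tfrac12(X_\theta^TP_\theta+P_\theta^TX_\theta)+rX_\theta^TX_\theta,$$

$$N(t,\theta)=\{\eta:X_\theta\eta=0,\ X_\theta^TP_\theta\eta=0\}.$$

The space $N$ represents $N_z$, so it has constant dimension. Clearly $N\subset\ker Q$. We claim that, for a suitable $r$,

$$\ker Q(t,\theta)=N(t,\theta),\ \text{ and this space is independent of }t. \tag{4.2}$$

Suppose first that $Q$ has constant rank. Fix $\theta$, and let $\eta(t)$ be a smooth section of $\ker Q$. Differentiating $Q\eta=0$ gives

$$\dot Q\eta+Q\dot\eta=0,\qquad\eta^T\dot Q\eta=0. \tag{4.3}$$

If $\dot Q\eta=0$ for every such section, then $\dot\eta\in\ker Q$ for every section, and so the kernel is independent of $t$.

*Case 1.* At $(t_0,0)$, put $V_0=\ker X_\theta$ and $V_1=V_0^\perp$. Choose $r$ so large that $Q$ is positive definite on $V_1$. Note that $Q$ vanishes on $V_0\times V_0$.

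Let $Q\eta=0$, and write $\eta=\eta_0+\eta_1$ with $\eta_k\in V_k$. Multiplication by $\eta_0^T$ gives $\eta_0^TQ\eta_1=0$. Multiplication by $\eta_1^T$ then gives $\eta_1=0$. Hence $0=Q\eta=\frac12X_\theta^TP_\theta\eta$, and $\eta\in N$.

Thus $\ker Q=N$ at $(t_0,0)$. The dimension of $\ker Q$ cannot increase nearby, while that of $N$ is constant. Therefore $\ker Q=N$ throughout a smaller chart.

Now apply (2.1) to the extremals with parameters $\theta$ and $\theta+s\eta$, where $\eta$ is an arbitrary fixed vector. Divide by $s^2$ and let $s\to0$. Since $d\mu\le c\,dt$ for these extremals, we find that

$$\dot Q+cX_\theta^TX_\theta\ \text{ is positive semidefinite.}$$

By (4.3), this form vanishes at each $\eta\in N$. The matrix therefore annihilates $\eta$, and so $\dot Q\eta=0$. This proves (4.2).

*Case 2.* Take $r=0$. Then $Q$ represents $q_z$ and has constant rank by (G2). The same limit applied to (2.3) gives

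$$\eta^T\dot Q\eta\ge2|HX_\theta\eta|^2\quad\text{for all }\eta .$$

Thus $\dot Q$ is positive semidefinite, and (4.3) shows that it annihilates $\ker Q$. The kernel is therefore independent of $t$.

For a fixed $\eta$ in this kernel, $\xi=X_\theta\eta$ satisfies $H\xi\equiv0$. It also satisfies $\dot\xi=A\xi+Bv$, where $v$ is the derivative of the control in the direction $\eta$. By (1.6), $X_\theta\eta\equiv0$. Then $Q\eta=0$ implies $\eta\in N$, and (4.2) again holds.

We next integrate the distribution $N$. On the slice $t=t_0$, consider the closed form $\omega=\sum_kdP_k\wedge dX_k$. Then $N=\ker dX\cap\ker\omega$. If two vector fields annihilate $X$, so does their bracket. If both lie in $\ker\omega$, so does their bracket, by Cartan's formula and $d\omega=0$. Hence $N$ is involutive.

By the Frobenius theorem, there are analytic coordinates $\theta=(y,\zeta)$ in which $N$ is spanned by the $\zeta$ directions. By (4.2), this description is valid for every $t$. Consequently

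$$X=X(t,y),\qquad X_y^TP_\zeta=0. \tag{4.4}$$

Let $Q_0$ be the restriction of $Q(t_0,0)$ to the $y$ directions. It is nonsingular, since the $\zeta$ directions are exactly the kernel.

The function $\Psi$ vanishes when $y'=y$. Its gradient with respect to $y'$ is then

$$X_y(t,y)^T\big(P(t,y,\zeta')-P(t,y,\zeta)\big),$$

which is zero by (4.4). Its Hessian with respect to $y'$ at $(t_0,0,0)$ is $2Q_0$. Taylor's formula in $y'$ gives (4.1). ■

LEMMA 4.2. *Suppose that the extremal returns to $M$ at a generic point $z_0$. Then, for all large $j$, every time strictly between $t_0$ and $t_j$ is regular.*

Proof. By Lemma 3.2, Lemma 4.1 applies. Let $a<b$ be the endpoints of $J_j$. For large $j$, the points $z_0$ and $z_j$ lie in the chart. Denote their coordinates, in the order of time, by $(a,\theta_a)$ and $(b,\theta_b)$. Define

$$\Delta=y_b-y_a,\qquad\kappa=\tfrac12\Delta+Q_0^{-1}\Delta,\qquad\theta=(y_a+\kappa,0).$$

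All of $\theta_a$, $\theta_b$ and $\theta$ tend to zero as $j\to\infty$, and $|\kappa|\le c|\Delta|$.

Compare the given extremal with the member of the family that has parameter $\theta$. By (4.1),

$$\begin{aligned}\int_{J_j}d\Phi&=\Psi(b,\theta_b,\theta)-\Psi(a,\theta_a,\theta)\\&=(\Delta-\kappa)^TQ_0(\Delta-\kappa)-\kappa^TQ_0\kappa+o(|\Delta|^2)\\&=-2|\Delta|^2+o(|\Delta|^2).\end{aligned} \tag{4.5}$$

Moreover $|\delta x(a)|\le c|\Delta|$, and $\mu(J_j)\to0$ by (3.3) and Lemma 4.1(i).

In Case 1, (2.2) and (4.5) give, for large $j$,

$$\tfrac\alpha4\int_a^b|\delta u|^2dt\le-|\Delta|^2 .$$

Thus $\Delta=0$ and $\delta u=0$ almost everywhere. Then $\delta x(a)=0$, and so $\delta x\equiv0$ on $[a,b]$.

In Case 2, (2.3) and (4.5) give $2\int_a^b|H\delta x|^2dt\le-|\Delta|^2$. Hence $\delta x\equiv0$ on $[a,b]$ by (1.6).

In both cases, Lemma 4.1(i) supplies the analytic extremal required in the definition of a regular time. ■

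## 5. Junction Points

Proof of Theorem 1.1. Put $M_0=W$. If $\dim M_k\ge1$, let $M_{k+1}=M_k'$ be the set given by Lemma 3.1. Otherwise let $M_{k+1}$ be empty. The dimensions decrease strictly, so $M_{2n+1}$ is finite.

Let $\mathcal Z$ be the set of phase points over the times in $Z$. At most two phase points lie over any one time. Hence any sequence of distinct points of $\mathcal Z$ has a subsequence with strictly monotone times, and this subsequence converges to a point of $\mathcal Z$. Thus $\mathcal Z$ is compact.

We prove by induction that

$$\mathcal Z^{(k)}\subset M_k. \tag{5.1}$$

This holds for $k=0$. Assume it for $k$, and let $z_0\in\mathcal Z^{(k+1)}$. Then $M_k$ is infinite, and the extremal returns to $M_k$ at $z_0$ along a strictly monotone sequence of junction points $t_j$. If $z_0$ were generic for $M_k$, Lemma 4.2 would make $t_{j+1}$ regular for large $j$. This is impossible, so $z_0\in M_{k+1}$.

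By compactness and a second induction, every time in $Z^{(k)}$ has a point of $\mathcal Z^{(k)}$ over it. Hence $Z^{(2n+1)}$ is finite by (5.1). Each set $Z^{(k)}\setminus Z^{(k+1)}$ is discrete and therefore countable, so $Z$ is countable. The assertions about analyticity follow from the definition of a regular time. ■

REMARK 5.1. Countability cannot be improved to finiteness, as the examples of Robbins [12] and Fuller [16] show. Nor can analytic data be replaced by $C^\infty$ data. Minimize $\int_0^1(x^2+u^2)\,dt$ subject to $\dot x=u$, $x(0)=0$ and $x\ge-\psi(t)$, where $\psi\ge0$ is smooth and vanishes exactly on a Cantor subset of $(0,1)$. The solution is $x=0$, and its contact set is that Cantor set.

We do not claim that the order $2n+1$ is optimal. The analytic multipliers in Theorem 1.1 are local and may differ from the given ones; we do not prove that they can be joined into one global multiplier.

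The theorem also gives no rate of convergence for free grids. The following example shows that, in its generality, arbitrarily high orders are unavailable.

EXAMPLE 5.2. Identify $\mathbb R^2$ with $\mathbb C$. Fix an integer $k\ge1$, and put $s=1-t$, $\ell=3k+2$ and $g=ik-\ell s^k$. Take $f=\frac12|u|^2$ and $\dot x=u$, let $U$ be a large ball, and impose

$$s^{k+1}u=gx,\qquad\operatorname{Re}x\le s^\ell .$$

The equality is written as four real inequalities, whose multipliers we combine into one complex function $\lambda$. Define

$$x=s^\ell\exp(is^{-k}),\qquad u=\dot x,\qquad p=-\frac1{\bar x}\int_t^1|u|^2,\qquad\lambda=\frac{p-u}{s^{k+1}},\qquad\nu=0 .$$

The constraints hold, and $\nabla_uh=u-p+s^{k+1}\lambda=0$. Differentiation of $p\bar x$ gives $\dot p=-\bar g\lambda$, which is (1.2). Since $u=O(s^{2k+1})$ and $p=O(s^{k+1})$, the function $\lambda$ is bounded. Thus we have an extremal in Case 1.

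The points $s=(2\pi j)^{-1/k}$ are junction points. They form a set of box dimension $k/(k+1)$, which can be arbitrarily close to 1.

Furthermore, $\operatorname{Re}x=(-1)^js^\ell$ at $s=(\pi j)^{-1/k}$. A real piecewise polynomial with $N$ coefficients in total changes sign at most $N-1$ times. Whatever its grid and degrees, its uniform distance from $\operatorname{Re}x$ is therefore at least $(\pi(N+1))^{-3-2/k}$.

## Appendix 1. Generic Points

Call a set or map *definable* if it is definable in the o-minimal structure $\mathbb R_{\rm an}$. The bounded definable sets are exactly the bounded subanalytic sets. We use the following facts [6]:

(a) Analytic functions restricted to compact boxes are definable. Any set obtained from definable sets by a first order formula is definable. This includes closures and the tangent bundles of definable submanifolds.

(b) A definable family of nonempty sets has a definable selection.

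(c) Let $M$ be definable of dimension $d$, and let $\varphi$ be a definable map on $M$. After removal of a relatively closed definable subset of dimension less than $d$, the set $M$ is an analytic submanifold on which $\varphi$ is analytic.

(d) A definable set has the same dimension as its closure, and it is finite if its dimension is zero.

Fact (a) shows that the graph of $\Gamma$ and the set $W$ are subanalytic, as stated in Section 2.

Proof of Lemma 3.1. By (c), remove a lower dimensional set so that the remainder $M^\circ$ is an analytic submanifold, open in $M$. Its viable points form a definable set. By (b), choose $(u,\lambda,\rho)$ satisfying (3.1) definably on that set, and extend the choice by zero.

Apply (c) again on $M^\circ$, to the map whose components are:

- the chosen $(u,\lambda,\rho)$ and the indicator of the viable set;
- the indicators of the sets where the components of $K_s$, and of $K_c$ at the chosen $u$, vanish;
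- the rank and the dimensions listed in (G2).

An analytic function with integer values is locally constant. Hence (G1)–(G3) hold outside the two removed sets. Let $M'$ be the closure of their union, and apply (d). ■

## Appendix 2. Multipliers for the Convex Problem

Proof of Corollary 1.2. The hypotheses imply conditions (1.2)–(1.4) of [7]. Let $(x^*,u^*)$ be optimal, and let $G(t)$ be the Jacobian of $K_s$ with respect to $x$ at $(x^*(t),t)$. The following are established in [7]:

(a) There is an optimal dual triple $(p,\lambda,\nu)$ satisfying complementary slackness. The functions $p$ and $\nu$ have bounded variation, $\nu$ is nondecreasing, and $\lambda\ge0$ is integrable (Theorem 1.1 there, quoted from [10]).

(b) The control $u^*$ is essentially bounded, and $u^*(t)$ minimizes $h(x^*(t),\cdot,p(t),\lambda(t),t)$ over $\mathbb R^m$ for almost every $t$ (Theorem A2 and equation (A7) there).

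(c) The function $q=G^T\nu-p$ is absolutely continuous on $(0,1)$, and $\dot q=-\nabla_xf+A^Tp+\dot G^T\nu$ (Lemma 2.7 there).

By (b), $x^*$ and $G$ are Lipschitz. The product rule and (c) give

$$dp=(\nabla_xf-A^Tp)\,dt+G^Td\nu,$$

which is (1.2). Condition (1.3) follows from (a).

Let $\bar u$ be the strictly feasible control, and choose $\varepsilon>0$ so that every component of $K_c(\bar u(t),t)$ is at most $-\varepsilon$. Comparing $u^*$ with $\bar u$ in (b), we obtain

$$\varepsilon\sum_j\lambda_j\le f(x^*,\bar u,t)-f(x^*,u^*,t)-p^TB(\bar u-u^*)$$

almost everywhere. Thus $\lambda\in L^\infty$.

Take for $U$ a closed ball whose interior contains the essential range of $u^*$. By (b) and strong convexity, (1.5) holds with constant $\alpha/2$. Theorem 1.1 now applies in Case 1. The boundary of each contact set lies in $Z$, since the binding constraints are locally constant outside $Z$. ■
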